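\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\tikzset{arg/.style={draw,circle,fill=gray!15,inner sep=0pt,minimum size=.72cm}}

\newcommand{\CF}{\mathcal{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\naive}{\mathit{na}}
\newcommand{\cnaive}{\textit{cl-naive}}
\newcommand{\Conc}{\mathit{Con}^{\mathit{wf}}_{\mathit{na}}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\tV}{\mathsf{V}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tL}{\mathsf{\Lambda}}
\newcommand{\tY}{\mathsf{Y}}
\newcommand{\tZ}{\mathsf{Z}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{reduction}{Reduction}

\title{Concurrence for Well-Formed CAFs:\\ A Dichotomy for Naive Semantics\\ under One Forbidden Minor or Subgraph}
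\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naive semantics has two variants in claim-augmented argumentation frameworks (CAFs), and the concurrence problem asks whether they agree on a given framework. Kiesel and Rapberger proved that this problem is $\coNP$-complete for well-formed CAFs. We strengthen their theorem to a dichotomy. For every fixed graph $H$, we determine whether the problem is in $\Ptime$ or $\coNP$-complete for well-formed CAFs whose conflict graph excludes $H$ as a minor, and likewise as a subgraph. In particular, for well-formed CAFs it is $\coNP$-complete on trees of height three with only one vertex of degree greater than three, and polynomial on graphs of bounded degree.
\end{abstract}

\section{Introduction}

A \emph{claim-augmented argumentation framework (CAF)} \cite{DW20} is an argumentation framework in the sense of Dung \cite{Dung95} in which every argument carries a claim. It is \emph{well-formed} if the targets of an argument depend only on its claim. Naive semantics can be read in two ways in a CAF \cite{DRW20}: one may maximize conflict-free sets of arguments and then collect their claims, or maximize the sets of claims directly. The \emph{concurrence problem} asks whether the two readings give the same result.

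Dvo\v{r}\'ak, Gre{\ss}ler, Rapberger and Woltran \cite{DGRW} proved that this problem is $\coNP$-complete for general CAFs. Kiesel and Rapberger \cite{KR21} extended the lower bound to well-formed CAFs, by a reduction that copies the incidence graph of a formula into the attack relation. For acceptance and verification problems, restricted graph classes were studied in \cite{DW20}, where shared claims already appear as a source of hardness at small treewidth. We know of no classification of the concurrence problem by graph structure.

In this note, we classify the problem for well-formed CAFs on every class of conflict graphs that is defined by one forbidden minor or one forbidden subgraph $H$ (Theorem~\ref{thm:main}). The graph $H$ is arbitrary and may be disconnected. For minors, the boundary is given by two sequences of trees. For subgraphs, one exceptional tree on twelve vertices has to be added. All lower bounds hold for acyclic attack relations, and each of them implies the theorem of \cite{KR21}. The general framework for forbidden subgraphs of Johnson et al.\ \cite{JMO} does not apply here. It covers problems that are easy for bounded treewidth and hard on subcubic graphs, whereas our problem is hard on trees and easy for bounded degree.

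Our proofs start from a characterization of non-concurrence that generalizes the three-argument gadget of \cite{KR21}. It asks for an independent set that dominates the neighborhood of a vertex, subject to conditions on claims. A similar question without claims arises in the recognition of \emph{shedding vertices}. Our use of arbitrary maximal independent sets and of a matching argument has counterparts in the algorithms of Levit and Tankus for that problem \cite[Sections 5 and 7]{LT23}.

\section{Preliminaries}

We recall the required notions from \cite{Dung95,DW20,DRW20} and fix notation for graphs. All frameworks and graphs are finite.

\paragraph{Abstract argumentation.}
An \emph{argumentation framework} is a pair $F=(A,R)$ with $R\subseteq A\times A$. We say that $a$ \emph{attacks} $b$, and write $a\to b$, if $(a,b)\in R$. The family $\cf(F)$ of \emph{conflict-free} sets consists of the subsets of $A$ that contain no attack. Its $\subseteq$-maximal members are the \emph{naive} extensions, and they form the family $\naive(F)$.

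\paragraph{Reasoning about claims.}
A CAF $\CF=(A,R,\cl)$ adds a map $\cl$ from arguments to claims. We call two distinct arguments with the same claim \emph{twins}. Thus $\CF$ is well-formed if twins always attack the same arguments.

\begin{definition}
Let $\CF=(A,R,\cl)$ and $F=(A,R)$. We put $\naive_c(\CF)=\{\cl(E)\mid E\in\naive(F)\}$, and we let $\cnaive(\CF)$ consist of the $\subseteq$-maximal members of $\{\cl(E)\mid E\in\cf(F)\}$. The CAF $\CF$ is \emph{concurrent} if these two families are equal.
\end{definition}

The inclusion $\cnaive(\CF)\subseteq\naive_c(\CF)$ always holds \cite{DRW20}.

\paragraph{Graphs.}
The \emph{conflict graph} $G$ of $\CF$ is the simple graph on $A$ in which two distinct arguments are adjacent if one attacks the other. We write $N(v)$ and $N[v]$ for open and closed neighborhoods. A set $K$ \emph{dominates} the vertices of $N[K]=\bigcup_{v\in K}N[v]$. Subgraphs need not be induced.

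Deleting the self-attacking arguments does not change the conflict-free sets. It also preserves well-formedness and the absence of a minor or subgraph. \emph{We therefore assume that no argument attacks itself.} The conflict-free sets are then the independent sets of $G$. Moreover, twins in a well-formed CAF are non-adjacent.

We use two classical results.
\begin{itemize}
\item A digraph without directed cycles of odd length has a \emph{kernel}, that is, an independent set $Q$ such that every vertex outside $Q$ has an arc to a vertex of $Q$ \cite{Ric53}.
\item A graph that excludes a forest on $m$ vertices as a minor has a path decomposition whose bags have at most $m-1$ vertices \cite{BRST91}.
\end{itemize}

\paragraph{Trees.}
Let $\bullet$ be the rooted tree with one vertex. For rooted trees $Q_1,\dots,Q_d$, the tree $\tr{Q_1,\dots,Q_d}$ consists of disjoint copies of the $Q_i$ and a new root adjacent to their roots. Inside the brackets, $kQ$ stands for $k$ copies of $Q$. We set
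\[
\tI=\tr{\bullet},\quad \tV=\tr{\bullet,\bullet},\quad \tB=\tr{\tV,\tV},\quad \tL=\tr{\tI,\tI},\quad \tY=\tr{\tr{\bullet,\tI}},\quad \tZ=\tr{\tV,\tr{\tI}}.
\]
So $\tB$ is the complete binary tree on seven vertices, $\tL$ is the five-vertex path rooted in the middle, and $\tY$ is a four-vertex path rooted at its first vertex with an extra leaf at its second vertex. The trees that appear in the dichotomy are
\[
T_k=\tr{k\tB},\qquad T'_k=\tr{k\tL,k\tY},\qquad W=\tr{\tV,\tV,\tY}.
\]

\section{The Concurrence Problem with a Forbidden Graph}

We study the following problem.
\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{$\Conc$}\\[2pt]
\emph{Input:} & A well-formed CAF $\CF$\\
\emph{Output:} & \textsc{true} iff $\CF$ is concurrent
\end{tabular}}
\end{center}
It belongs to $\coNP$ \cite{DGRW}. Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $H$ be a fixed graph.
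\begin{enumerate}
\item[(a)] For conflict graphs without a minor $H$, the problem $\Conc$ is in $\Ptime$ if $H$ is a minor of both $T_k$ and $T'_k$ for some $k$. Otherwise it is $\coNP$-complete.
\item[(b)] For conflict graphs without a subgraph $H$, the problem $\Conc$ is in $\Ptime$ if $H$ is a subgraph of both $T_k$ and $T'_k$ for some $k$ and $W$ is not a subgraph of $H$. Otherwise it is $\coNP$-complete.
\end{enumerate}
In both parts, hardness holds even for acyclic attack relations.
\end{theorem}

The tree $W$ is a subgraph of $T_2$ and of $T'_2$. Hence excluding it as a minor gives a tractable problem, while excluding it as a subgraph gives a hard one.

Both the reductions and the algorithm rely on the following certificates.

\begin{definition}
A \emph{witness} for an argument $a$ is an independent set $K$ such that
\begin{enumerate}
\item[(W1)] $K\cap N(a)\neq\emptyset$ and no member of $K$ attacks $a$;
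\item[(W2)] every member of $K\cap N(a)$ has a twin in $K\setminus N(a)$;
\item[(W3)] $K$ dominates $N(a)$.
\end{enumerate}
\end{definition}

By (W1), we have $a\notin K$, and $a$ attacks every member of $K\cap N(a)$.

\begin{proposition}\label{prop:witness}
A well-formed CAF is concurrent iff no argument has a witness.
\end{proposition}
\begin{proof}
First let $K$ be a witness for $a$, and extend $K$ to a naive extension $E$. By (W3), $E\cap N(a)=K\cap N(a)$. The set $E'=(E\setminus N(a))\cup\{a\}$ is conflict-free, and $\cl(E)\subseteq\cl(E')$ by (W2). Every argument with claim $\cl(a)$ attacks a member of $K$, so $\cl(a)\notin\cl(E)$. Hence $\cl(E)\in\naive_c(\CF)\setminus\cnaive(\CF)$.

Now suppose that $\CF$ is not concurrent. Then there are a naive extension $E$ and a conflict-free set $E'$ with $\cl(E)\subsetneq\cl(E')$. No member of $E$ attacks a member of $E'$, since an argument of $E'$ with the same claim would do so too. Choose $a\in E'$ with $\cl(a)\notin\cl(E)$. As $E$ is maximal and $a\notin E$, the set $E$ satisfies (W1) and (W3). Let $b\in E\cap N(a)$, and take $b'\in E'$ with the same claim. Then $b'\notin N(a)$. The argument $b'$ is not attacked by $E$, and like $b$ it attacks no member of $E$. Maximality gives $b'\in E$, which proves (W2).
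\end{proof}

\subsection{The Hard Cases}

We give one reduction with three variants. They differ only in the gadget that chooses the truth value of an atom.

\begin{reduction}\label{red}
Let $\varphi$ be a CNF formula with at least one clause. For $i\in\{1,2,3\}$, the CAF $\CF_i(\varphi)$ consists of the following attacks and the arguments that occur in them. For every clause $c$ and every literal $\ell\in c$, it contains
\[
a\to b_c,\qquad a\to b_{\ell,c},\qquad w_{\ell,c}\to b_{\ell,c},\qquad w_{\ell,c}\to s_{\ell,c},\qquad w_{\ell,c}\to f_{\ell,c}.
\]
For every atom $x$ and both literals $\ell\in\{x,\bar x\}$, it contains $h_\ell\to s_\ell$ and
\[
\begin{array}{llllll}
\text{if $i=1$:} & a\to u_x, & u_x\to h_\ell, & h_\ell\to f_\ell;\\[2pt]
\text{if $i=2$:} & a\to u_x, & u_x\to h_\ell, & h_x\to h_{\bar x};\\[2pt]
\text{if $i=3$:} & a\to u_\ell, & u_\ell\to h_\ell, & h_\ell\to f_\ell, & u_\ell\to p_\ell, & p_x\to p_{\bar x}.
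\end{array}
\]
We set $\cl(s_\ell)=\cl(b_{\ell,c})=\ell$ and $\cl(s_{\ell,c})=\cl(b_c)=c$. Every other argument has a claim of its own.
\end{reduction}

Figure~\ref{fig} shows the first variant. In each variant the attack relation is acyclic. The CAFs are well-formed because arguments that have a twin attack nothing.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.05,yscale=1.15]
\small
\node[arg] (a) at (0.5,0) {$a$};
\node[arg] (u) at (-3,-1) {$u_x$};
\node[arg] (h1) at (-4,-2) {$h_x$};
\node[arg] (h2) at (-2,-2) {$h_{\bar x}$};
\node[arg,label={below:$x$}] (s1) at (-4.5,-3) {$s_x$};
\node[arg] (f1) at (-3.5,-3) {$f_x$};
\node[arg,label={below:$\bar x$}] (s2) at (-2.5,-3) {$s_{\bar x}$};
\node[arg] (f2) at (-1.5,-3) {$f_{\bar x}$};
\node[arg,label={right:$x$}] (b) at (0.5,-1) {$b_{x,c}$};
\node[arg] (w) at (0.5,-2) {$w_{x,c}$};
\node[arg,label={below:$c$}] (s3) at (0,-3) {$s_{x,c}$};
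\node[arg] (f3) at (1,-3) {$f_{x,c}$};
\node[arg,label={right:$c$}] (bc) at (3,-1) {$b_c$};
\path[->,thick] (a) edge (u) (a) edge (b) (a) edge (bc)
 (u) edge (h1) (u) edge (h2)
 (h1) edge (s1) (h1) edge (f1) (h2) edge (s2) (h2) edge (f2)
 (w) edge (b) (w) edge (s3) (w) edge (f3);
\end{tikzpicture}
\caption{The CAF $\CF_1(\varphi)$ for the formula with the single clause $c=\{x\}$. Literal and clause claims are written next to the arguments.}\label{fig}
\end{figure}

The idea is to store the formula in the claims. A witness for $a$ has to contain $b_c$, and therefore needs a second argument for the claim $c$. Taking one creates the need for an argument $s_\ell$ with $\ell\in c$, and the atom gadgets cannot supply both $s_x$ and $s_{\bar x}$. The leaves $f$, and the triangles in the second variant, prevent witnesses for arguments other than $a$.

\begin{proposition}\label{prop:red}
For each $i\in\{1,2,3\}$, the CAF $\CF_i(\varphi)$ is concurrent iff $\varphi$ is unsatisfiable.
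\end{proposition}
\begin{proof}
First assume that $\varphi$ has a model. Let $K$ consist of all arguments $b_c$ and
\begin{itemize}
\item for every true literal $\ell$, of $s_\ell$, all $b_{\ell,c}$, all $s_{\ell,c}$, and also $p_\ell$ if $i=3$;
\item for every false literal $\ell$, of $h_\ell$ and all $w_{\ell,c}$.
\end{itemize}
This set is independent and satisfies (W1) and (W3) for $a$. Each $b_{\ell,c}\in K$ has the twin $s_\ell\in K$. Each $b_c$ has a twin $s_{\ell,c}\in K$, where $\ell$ is a true literal of $c$. So $K$ is a witness for $a$.

Now assume that $K$ is a witness for some argument $v$. By (W1) and (W2), $v$ attacks an argument that has a twin. Thus $v$ is $a$, some $w_{\ell,c}$, or some $h_\ell$. If $v$ is adjacent to a leaf $f_{\ell,c}$ or $f_\ell$, then (W3) puts this leaf into $K$, contrary to (W2). Next suppose that $i=2$ and $v=h_\ell$ with $\ell\in\{x,\bar x\}$. The neighbors $u_x$ and $h_{\bar\ell}$ of $v$ have no twins, so they are not in $K$. By (W1) and (W2), $K$ contains $s_\ell$ and some $b_{\ell,c}$. To dominate $u_x$, it must also contain $a$, which attacks $b_{\ell,c}$. We conclude that $v=a$.

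The set $K$ contains neither $a$ nor, by (W2), any $u_x$ or $u_\ell$. Suppose that $s_x,s_{\bar x}\in K$ for an atom $x$. Then $h_x,h_{\bar x}\notin K$. For $i\le 2$ this leaves $u_x$ undominated, and for $i=3$ it forces the adjacent arguments $p_x,p_{\bar x}$ into $K$. Hence $\{\ell\mid s_\ell\in K\}$ is consistent.

Finally, let $c$ be a clause. By (W3), $b_c\in K$, and by (W2), $s_{\ell,c}\in K$ for some $\ell\in c$. Then $w_{\ell,c}\notin K$, so $b_{\ell,c}\in K$ by (W3). Its only twin outside $N(a)$ is $s_\ell$, so $s_\ell\in K$. Therefore $\varphi$ is satisfiable, and Proposition~\ref{prop:witness} completes the proof.
\end{proof}

\begin{proposition}\label{prop:hard}
The hardness statements of Theorem~\ref{thm:main} hold.
\end{proposition}
\begin{proof}
Let $G_i$ be the conflict graph of $\CF_i(\varphi)$. By Proposition~\ref{prop:red}, it suffices to find $i$ such that $G_i$ excludes $H$ for every $\varphi$. Below, \emph{contained} means as a minor in part (a) and as a subgraph in part (b). Both sequences of trees are increasing, so the following cases are exhaustive.

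Case I: $H$ is contained in no $T_k$. Since $G_1$ is a subgraph of $T_k$ for $k=|N(a)|$, we can take $i=1$.

Case II: $H$ is contained in some $T_k$, but in no $T'_k$. Then $H$ is a forest. If it is contained in $G_2$, it is contained in an acyclic subgraph of $G_2$. (For a minor, keep a spanning tree of each branch set and one edge for each edge of $H$.) Such a subgraph omits an edge of every triangle $u_xh_xh_{\bar x}$. Deleting this edge turns the gadget of $x$, rooted at $u_x$, into $\tL$ or $\tY$. The other gadgets are $\bullet$ and $\tr{\tV}$, which are rooted subtrees of $\tY$. So $H$ would be contained in some $T'_k$. Hence we can take $i=2$.

Case III: We are in part (b), and $W$ is a subgraph of $H$. We show that $G_3$ has no subgraph $W$. Let $r$ be the root of $W$, and let $r'$ be the vertex of degree three in its copy of $\tY$. Both have degree three and at least two neighbors that are not leaves. So in $G_3$ they can only be mapped to $a$ or to arguments $u_\ell$. They also have a common neighbor. Since $a$ and $u_\ell$ have none, $r$ and $r'$ are mapped to some $u_\ell$ and $u_{\ell'}$, and their common neighbor is mapped to $a$. The other two neighbors of $r$ have degree three, but one of them must be mapped to $p_\ell$, which has degree two. Hence we can take $i=3$.
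\end{proof}

\subsection{The Tractable Cases}

The algorithm looks for a witness for each argument in turn. It removes a bounded set of vertices to simplify the graph, guesses how the witness treats these vertices, and solves the remaining problem by pruning. We begin by putting the condition on $W$ into a more convenient form.

\begin{proposition}\label{prop:trees}
If $H$ is a subgraph of both $T_k$ and $T'_k$ and has no subgraph $W$, then $H$ is a subgraph of $\tr{m\tZ}$ for some $m$.
\end{proposition}
\begin{proof}
View $H$ as a subgraph of $T'_k$, and let $r$ be the root of $T'_k$. A component of $H$ that avoids $r$ is a subgraph of $\tL$ or $\tY$, and hence of $\tZ$, all taken as unrooted trees. Each such component can be given its own copy of $\tZ$.

It remains to embed the component $H_0=\tr{Q_1,\dots,Q_d}$ with root $r$, if there is one. Each $Q_j$ is a rooted subtree of $\tL$ or $\tY$. The tree $\tL$ and all proper rooted subtrees of $\tY$ are rooted subtrees of $\tZ$. So we may assume that $Q_1=\tY$, and then some vertex of $H_0$ has distance four from $r$.

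An embedding of $H_0$ into $T_k$ preserves distances. It cannot map $r$ to the root of $T_k$, so $d\le3$. As $T_k$ has diameter six, every $Q_j$ with $j>1$ has height at most one and is thus a rooted subtree of $\tV$. Since $H_0\ne W$, it follows that $H_0$ is a subgraph of $\tr{\tV,\tI,\tY}$. Rerooted at the root of $\tY$, this tree is $\tr{\tr{\tV,\tI},\tr{\bullet,\tI}}$, which is a subgraph of $\tr{\tZ,\tZ}$.
\end{proof}

Consequently, in each tractable case of Theorem~\ref{thm:main} there is a constant $k\geq 1$ such that every admissible conflict graph $G$ has no subgraph $T'_k$ and, in addition,
\begin{enumerate}
\item[(i)] has no minor $T_k$, or
\item[(ii)] has neither $T_k$ nor $\tr{k\tZ}$ as a subgraph.
\end{enumerate}

Fix a well-formed CAF with such a conflict graph, and fix an argument $a$. We call the members of $U=N_G(a)$ \emph{terminals}. For a rooted tree $Q$, a \emph{$Q$-branch} is a copy of $Q$ in $G-a$ whose root is a terminal. The copy need not be induced, and its other vertices may be terminals as well. For $j\ge0$, let $\tB_j$ arise from $\tB$ by subdividing one of the two edges at the root $j$ times.

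\begin{proposition}\label{prop:clean}
In polynomial time we can find a set $X\subseteq A$ with $a\in X$ and $|X|\le30k^2$ such that $J=G-X$ satisfies one of the following conditions.
\begin{enumerate}
\item[(A)] $J$ contains no $\tL$-branch.
\item[(B)] $J$ contains no $\tY$-branch and no $\tB_j$-branch for any $j\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a maximal family of disjoint $\tL$-branches. If it has fewer than $6k$ members, then its vertices together with $a$ give (A). Otherwise there are no $k$ disjoint $\tY$-branches, since these would meet at most $5k$ members of the family and we would find a subgraph $T'_k$. So at most $5(k-1)$ vertices meet all $\tY$-branches.

In case (i), $G$ has a path decomposition with bags of size at most $7k$. The bags that meet a given $\tB_j$-branch form an interval. No $k$ of these intervals are pairwise disjoint, as $k$ disjoint branches of this kind would give a minor $T_k$. Hence $k-1$ bags suffice to meet all these intervals, and thus all these branches.

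In case (ii), at most $14(k-1)$ vertices meet all $\tB$-branches and all $\tZ$-branches. They meet every $\tB_j$-branch, because $\tZ$ is a rooted subtree of $\tB_j$ for $j\ge1$.

In both cases, the chosen vertices together with $a$ give (B) within the stated bound. Since $k$ is constant, we can find $X$ by trying all sets of this size. To test for a $\tB_j$-branch with $j$ arbitrary, we guess the images of the seven vertices of $\tB$ and search for the one missing path.
\end{proof}

From now on, \emph{neighborhoods without a subscript and all degrees refer to $J$}. The next step removes a configuration that cannot occur often in a concurrent CAF.

\begin{definition}
A \emph{trap} is a tuple $(x,u,t,b,z)$ of vertices of $J$ such that $x$ has exactly the two neighbors $u$ and $t$, the argument $t$ does not attack $x$, the argument $b\ne u$ is a twin of $t$, $z\in N(u)\setminus\{t\}$, and $\{t,b,z\}$ is independent. We allow $b=z$.
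\end{definition}

\begin{proposition}\label{prop:trap}
If there are more than $2^{|X|}$ pairwise vertex-disjoint traps, then $\CF$ is not concurrent.
\end{proposition}
\begin{proof}
Two of the traps, say $(x,u,t,b,z)$ and $(x',u',t',b',z')$, satisfy $N_G(x)\cap X=N_G(x')\cap X$. Let $K=\{t,b,z,x'\}$. This set is independent because $N(x')=\{u',t'\}$. We have $K\cap N_G(x)=\{t\}$, so (W1) and (W2) hold for $x$. Further, $z$ dominates $u$, and $x'$ dominates $N_G(x)\cap X$. Hence $K$ is a witness for $x$.
\end{proof}

We compute a maximal family of disjoint traps and stop if Proposition~\ref{prop:trap} applies. Otherwise, we add the vertices of these traps to $X$ and obtain a set $X^+$ of size at most $|X|+5\cdot2^{|X|}$ that meets every trap. The graph $J=G-X$ is left unchanged.

\begin{definition}
A \emph{seed} is an independent set $K_0$ of $G$ with $|K_0|\le2|X^+|+2$ that satisfies (W1) and (W2) for $a$ and dominates $U\cap X^+$. Given a seed, we put
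\[
D=U\setminus N_G[K_0],\qquad S_0=\{v\in A\setminus(X^+\cup N_G[K_0])\mid v\text{ does not attack }a\}.
\]
A terminal is \emph{needy} if its claim is not in $\cl(K_0\setminus U)$. A \emph{completion} of $K_0$ is an independent set $L\subseteq S_0$ such that
\begin{enumerate}
\item[(C1)] $L$ dominates $D$;
\item[(C2)] every needy terminal in $L$ has a twin in $L\setminus U$.
\end{enumerate}
\end{definition}

The set $S_0\cup D$ is disjoint from $X^+$. It therefore lies in $J$ and contains no trap.

\begin{proposition}\label{prop:seed}
The argument $a$ has a witness iff some seed has a completion.
\end{proposition}
\begin{proof}
The union of a seed and a completion is a witness, directly from the definitions. Conversely, let $K$ be a witness. For each $v\in X^+\cap N_G[K]$, choose a member of $K\cap N_G[v]$. Choose also one member of $K\cap U$. Then choose, for each chosen terminal, a twin in $K\setminus U$. The chosen vertices form a seed $K_0$ with $K\cap X^+\subseteq K_0$. The set $L=K\setminus K_0$ lies in $S_0$ and dominates $D$. A needy terminal in $L$ has a twin in $K\setminus U$, and this twin is not in $K_0$. So $L$ is a completion.
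\end{proof}

Fix a seed. We maintain a set $S\subseteq S_0$ that contains every completion. Starting with $S=S_0$, we apply the following rules as long as possible.
\begin{enumerate}
\item[(R0)] If $N[u]\cap S=\emptyset$ for some $u\in D$, reject the seed.
\item[(R1)] Delete $y$ from $S$ if $N[u]\cap S\subseteq N(y)$ for some $u\in D$.
\item[(R2)] Delete a needy terminal $b$ from $S$ if, for every twin $t\in S\setminus U$ of $b$, there is $u\in D$ with $N[u]\cap S\subseteq N(b)\cup N(t)$.
\end{enumerate}
The rules are sound, since a completion is independent, meets each set $N[u]\cap S$ with $u\in D$, and satisfies (C2). We call $S$ \emph{reduced} if no rule applies.

For a reduced $S$, let $M$ be the set of vertices in $S\setminus U$ that are twins of a needy terminal in $S$. By (R2), every needy terminal in $S$ has a twin in $M$. A \emph{cycle in $M$} is a directed cycle of attacks within $M$. We call $u\in D$ \emph{critical} if every vertex of $N[u]\cap S$ has a neighbor in $S\setminus N[u]$. In particular, a critical terminal is not in $S$. The following observation will supply completions.

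\begin{proposition}\label{prop:extend}
Let $S$ be reduced, and let $L$ be a maximal independent subset of some $S'\subseteq S$.
\begin{enumerate}
\item[(a)] $L$ dominates every non-critical $u\in D$ with $N[u]\cap S\subseteq S'$.
\item[(b)] Suppose that $M'\subseteq M$ contains a twin of every needy terminal in $S'$, and that $L$ contains a kernel $Q$ of the attack relation on $M'$. Then $L$ satisfies (C2).
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), there is $x\in N[u]\cap S$ with $N[x]\cap S\subseteq N[u]$. As $x\in S'$, the set $L$ meets $N[x]\cap S$. For (b), let $b\in L$ be a needy terminal with twin $t\in M'$. If $t\notin Q$, then $t$ attacks a member of $Q$. So does $b$, which contradicts the independence of $L$.
\end{proof}

Two obstacles remain: critical terminals and odd cycles in $M$. Condition (A) rules out the first, and condition (B) rules out the second.

\begin{proposition}\label{prop:A}
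Under condition (A), the existence of a completion can be decided in polynomial time.
\end{proposition}
\begin{proof}
We may assume that $S$ is reduced. Suppose that $u\in D$ is critical. By (R0) there is $x\in N(u)\cap S$, and $x$ has a neighbor $y\in S\setminus N[u]$. By (R1), some $x'\in N(u)\cap S$ is not adjacent to $y$. It has a neighbor $y'\in S\setminus N[u]$, and then $y,x,u,x',y'$ is a $\tL$-branch. So no terminal is critical.

\emph{The structure of odd cycles.} Let $t$ lie on an odd cycle in $M$, and let $t^*$ and $t^{**}$ be the next two vertices on it. These three vertices are distinct. Let $U_t$ be the set of terminals in $S$ that are twins of $t$. It is non-empty, and its members are needy. For every $v\in U_t$ we claim:
\begin{enumerate}
\item[(1)] The only vertex of $J$ attacked by $t$, and hence by $v$, is $t^*$.
\item[(2)] Every $w\in N(v)\setminus\{t^*\}$ attacks $v$ and satisfies $N(w)\subseteq\{v,t^*\}$.
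\end{enumerate}
For (1), suppose that $t$, and therefore $v$, attacks some $w\ne t^*$ in $J$. If $w\ne t^{**}$, then $t,w,v,t^*,t^{**}$ is a $\tL$-branch. If $w=t^{**}$, take $v'\in U_{t^*}$. We have $v'\ne v$ because twins are non-adjacent, and so $t,t^*,v,t^{**},v'$ is a $\tL$-branch.

For (2), the vertex $w$ attacks $v$ by (1). Since $v$ is a terminal, (1) also shows that $w$ is not on the cycle. If $w$ had a neighbor $y\notin\{v,t^*\}$, then $y,w,v,t^*,z$ would be a $\tL$-branch for any $z\in\{t,t^{**}\}\setminus\{y\}$.

By (1), the odd cycles in $M$ are pairwise disjoint, and we can list them by following unique outgoing attacks. Call a vertex $t$ on an odd cycle \emph{spare} if
\begin{enumerate}
\item[($\alpha$)] $t$ has a twin in $M$, or
\item[($\beta$)] $N[u]\cap S\not\subseteq U_t\cup\{t,t^*\}$ for every $u\in D$.
\end{enumerate}
We show that a completion exists iff every odd cycle in $M$ has a spare vertex.

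\emph{Necessity.} A completion $L$ is independent, so it misses two consecutive vertices $t,t^*$ of any given odd cycle. If $t$ fails ($\alpha$), it is the only vertex of $S\setminus U$ with its claim. Then $L\cap U_t=\emptyset$ by (C2), and ($\beta$) follows from (C1).

\emph{Sufficiency.} Select one spare vertex on each odd cycle. Obtain $M'$ from $M$ by deleting the selected vertices. Obtain $S'$ from $S$ by deleting $U_t$ for every selected $t$ that fails ($\alpha$).

If a selected $t$ has a twin $t'\in M$, then $t^*$ is the only vertex of $J$ attacked by $t'$. As the odd cycles are disjoint, $t'$ lies on none of them, so $t'\in M'$. It follows that every needy terminal in $S'$ has a twin in $M'$. The set $M'\subseteq S'$ has no odd cycle and hence has a kernel. Extend this kernel to a maximal independent subset $L$ of $S'$. By Proposition~\ref{prop:extend}, $L$ satisfies (C2) and dominates every $u\in D$ with $N[u]\cap S\subseteq S'$.

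Consider any other $u\in D$. There is $v\in N[u]\cap U_t$ for a selected $t$ that satisfies ($\beta$). Choose $x\in(N[u]\cap S)\setminus(U_t\cup\{t,t^*\})$. If $u=v$, then $x\in N(v)\setminus\{t^*\}$, and (2) gives $N[x]\subseteq N[u]$. If $u\ne v$, then $u\in N(v)\setminus\{t^*\}$ because $t^*$ is not a terminal, and (2) gives $x=u$. In both cases $N[x]\subseteq N[u]$, and $x$ attacks the terminal $v$. By (1), no member of $S\setminus S'$ attacks a terminal of $J$. Hence $x\in S'$, and $L$ meets $N[x]\subseteq N[u]$. Thus $L$ is a completion.
\end{proof}

\begin{proposition}\label{prop:B}
Under condition (B), the existence of a completion can be decided in polynomial time.
\end{proposition}
\begin{proof}
We first record a consequence of the absence of $\tY$-branches.
\begin{enumerate}
\item[($*$)] Let $u$ be a terminal of $J$, and let $x\in N(u)$ have degree at least three. Then $N(y)\subseteq N[x]$ for all $y\in N(x)\setminus\{u\}$. Hence $N[x]\setminus\{u\}$ is the vertex set of a component of $J-u$.
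\end{enumerate}
Indeed, if $y$ had a neighbor $z\notin N[x]$, then the path $u,x,y,z$ and a third neighbor of $x$ would form a $\tY$-branch.

Let $S$ be reduced. There is no odd cycle in $M$. Otherwise, take three consecutive vertices $t_1\to t_2\to t_3$ on it, and terminals $v_1,v_2\in S$ that are twins of $t_1$ and $t_2$, respectively. These five vertices are distinct, and the path $v_1,t_2,t_3,v_2$ with the leaf $t_1$ is a $\tY$-branch.

The \emph{options} of a critical terminal $u$ are the vertices of $N(u)\cap S$. Every completion contains an option of $u$. An option is \emph{light} if its degree is two, and \emph{heavy} if its degree is larger. The two neighbors of a light option of $u$ are $u\notin S$ and a vertex of $S\setminus N[u]$. So a light option belongs to only one critical terminal, and it is adjacent to at most one other light option.

\emph{Step 1: No light option has a neighbor in $M$.} Suppose that $x$ is a light option of $u$ with $N(x)=\{u,t\}$ and $t\in M$. Then $t\notin N[u]$. Let $b\in S$ be a needy terminal that is a twin of $t$. Since $b\notin\{u,t\}$, it does not attack $x$, and so neither does $t$.

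For every twin $b'\in S$ of $t$ and every option $z$ of $u$, the tuple $(x,u,t,b',z)$ lies in $S_0\cup D$ and is therefore not a trap. The only condition that can fail is the independence of $\{t,b',z\}$. Hence $z$ is adjacent to $t$ or to $b'$. In particular, $N[u]\cap S\subseteq N(b)\cup N(t)$.

Since (R2) does not apply to $b$, it has a second twin $t'\in S\setminus U$. Since (R1) does not apply to $t$, some option $z$ of $u$ is not adjacent to $t$. This option is adjacent to the three distinct vertices $u$, $b$ and $t'$. Applying ($*$) to the terminal $b$ and its neighbor $z$ gives $x\in N(u)\subseteq N[z]$. But $z\ne x$, as $z$ is not adjacent to $t$, and $z\notin\{u,t\}=N(x)$. This is a contradiction.

\smallskip
We now define a multigraph $\Gamma$ on the critical terminals. Each pair of adjacent light options gives an edge between their two terminals, which are distinct. Each remaining light option gives a loop at its terminal. Choosing pairwise non-adjacent light options for some critical terminals amounts to assigning distinct incident edges of $\Gamma$ to them.

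\emph{Step 2: If the terminals of a component of $\Gamma$ have heavy options, then all these options have a common neighbor in $S$.} Let $x$ and $x'$ be heavy options of terminals $u$ and $u'$ in the component. Put $C=N[x]\setminus\{u\}$ and $C'=N[x']\setminus\{u'\}$. By ($*$), these are components of $J-u$ and $J-u'$, respectively.

Suppose that $u\ne u'$. A path from $u$ to $u'$ in $\Gamma$ yields a path $\Pi=u,p,q,\dots,u'$ in $J$, where $p$ and $q$ are light options. As $N[p]=\{u,p,q\}$ and $x$ is heavy, we have $p\notin C$. So $\Pi-u$ avoids $C$, and by symmetry $\Pi-u'$ avoids $C'$. The union of $\Pi-u$ and $C'$ is then connected in $J-u$ and contains $p$, so $C'$ avoids $C$ too. Now $\Pi$, the vertex $x$ with two neighbors in $C$, and the vertex $x'$ with two neighbors in $C'$ form a $\tB_j$-branch. This contradicts (B).

Thus $u=u'$. If $C\ne C'$, these sets are disjoint and yield a $\tB$-branch. So all the heavy options in question belong to $u$ and have the same closed neighborhood. As $u$ is critical, $x$ has a neighbor in $S\setminus N[u]$, and this vertex is adjacent to all of them.

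\emph{Step 3: The decision procedure.} Suppose that a component of $\Gamma$ is a tree, where loops and parallel edges count as cycles. It has fewer edges than vertices, so every completion contains a heavy option of one of its terminals. If there is no such option, we reject the seed. Otherwise, the common neighbor from Step~2 lies in no completion. We delete it from $S$, apply (R0)--(R2) again, and recompute $M$ and $\Gamma$. This happens at most $|A|$ times.

If the seed is not rejected, we reach a reduced $S$ for which every component of $\Gamma$ contains a cycle. In each component, orient one cycle cyclically, and connect the other vertices to it by a forest oriented towards the cycle. This assigns distinct incident edges to all vertices of $\Gamma$. We obtain an independent set $I$ of light options that dominates all critical terminals. Let $Q$ be a kernel of the attack relation on $M$. By Step~1, $I\cup Q$ is independent. By Proposition~\ref{prop:extend}, every maximal independent subset of $S$ that contains $I\cup Q$ is a completion, so we accept the seed.
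\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hardness is Proposition~\ref{prop:hard}. In the tractable cases, we do the following for every argument $a$. We compute $X$ by Proposition~\ref{prop:clean} and a maximal family of disjoint traps. If Proposition~\ref{prop:trap} applies, we answer \textsc{false}. Otherwise $|X^+|$ is bounded in terms of $H$, so there are polynomially many seeds. We test each of them by Proposition~\ref{prop:A} or~\ref{prop:B}, and answer \textsc{false} if one has a completion. If no argument leads to this answer, we answer \textsc{true}. The procedure runs in polynomial time, and it is correct by Propositions~\ref{prop:witness}, \ref{prop:trap} and~\ref{prop:seed}.
\end{proof}

The dichotomy gives sharp thresholds for several common graph parameters.

\begin{corollary}
The problem $\Conc$ is $\coNP$-complete when the conflict graph is a tree of height three with at most one vertex of degree greater than three. Such a tree can be required to have pathwidth at most two, treedepth at most four, and no path on eight vertices. The problem is in $\Ptime$ under each of the following restrictions on the conflict graph:
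\begin{enumerate}
\item[(a)] the maximum degree is at most a fixed $d$;
\item[(b)] at most a fixed number $d$ of vertices have degree greater than two;
\item[(c)] the pathwidth is at most one, or the treedepth is at most three, or there is no path on seven vertices.
\end{enumerate}
\end{corollary}
\begin{proof}
The conflict graph of $\CF_1(\varphi)$ has all the listed properties. For the pathwidth bound, note that deleting $a$ leaves a disjoint union of caterpillars. For the upper bounds we apply Theorem~\ref{thm:main}(b). In (a), take $H=K_{1,d+1}$. In (b), let $H$ consist of $d+1$ disjoint copies of $K_{1,3}$. In (c), take $H=\tr{\tL,\tL}$. This tree contains a path on seven vertices and is not a caterpillar. Its treedepth is at least four, since it is connected and contains two disjoint paths on five vertices.
\end{proof}

\section{Conclusion}

Concurrence under naive semantics stays $\coNP$-complete for well-formed CAFs even on very shallow trees, because shared claims can encode a formula without help from the attack relation. Theorem~\ref{thm:main} determines, for every single forbidden minor or subgraph, whether this hardness survives. The degree of the polynomial in the tractable cases depends on $H$, and we have not tried to optimize it. Classifications for several simultaneously forbidden graphs and for forbidden induced subgraphs remain open.

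\end{document}
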